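\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,natbib,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\mca}[1]{\mathcal{#1}}
\newcommand{\y}{\mathbf y}
\newcommand{\f}{\mathbf f}
\newcommand{\D}{\mathbf D}
\newcommand{\Q}{\mathbf Q}
\newcommand{\M}{\mathbf M}
\newcommand{\e}{\mathbf e}
\newcommand{\x}{\mathbf x}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\be}{\boldsymbol\eta}
\newcommand{\bp}{\boldsymbol\phi}
\newcommand{\ep}{\boldsymbol\varepsilon}
\newcommand{\hm}{\widehat\mu}
\newcommand{\R}{\mathbb R}

\title{Finite-Sample Post-Detection Inference for Trend Filtering Change Points Under Unknown Variance and Autocorrelation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

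\begin{abstract}
Mehrizi and Chenouri proposed conditional $p$-values and confidence intervals for change points found by the trend filtering algorithm PRUTF. Their treatment of unknown variance assumes independent errors and a signal that is polynomial between the detected points. We remove both assumptions. The errors may be any Gaussian autoregression of order at most $q$, with all parameters unknown, and the signal may have up to $J$ changes of any size, detected or not. Our $p$-values are conditionally valid in finite samples, for polyhedral, local and global conditioning, without added noise or data withheld from the detector. For fixed $q$ and $J\le\sqrt n$, the noise parameters are located at the rate $\sqrt{\log n/n}$ even after a number of steps of order $n/\log n$, and we bound the resulting loss relative to inference with known covariance. The key fact is that every PRUTF detection event contains an exact logistic regression for the noise parameters. We also show that plug-in intervals can have conditional coverage arbitrarily close to zero, and that no method has our guarantees for general polyhedra.
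\end{abstract}

\section{Introduction}

Change point methods are applied to temperature records, price indices, epidemic counts and many other time series. Once a method has reported a list of changes, the analyst wants to know which are real and how large they are. In such data the noise level is unknown, and successive errors are usually correlated to an unknown degree. Inference has to account for both facts, and also for the search that produced the list.

We observe $\y=(y_1,\ldots,y_n)^T$ with
\begin{equation}\label{model}
y_i=f_i+\varepsilon_i,\qquad i=1,\ldots,n.
\end{equation}
The signal $\f$ lies in the class $\mca F_J$ of vectors for which $\{1,\ldots,n\}$ splits into at most $J+1$ intervals, on each of which $\f$ is a polynomial of degree at most $r$. The errors come from a centred stationary Gaussian process with
\begin{equation}\label{noise}
\mathrm{Cov}(\varepsilon_i,\varepsilon_{i+l})=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\cos l\omega}{g_\theta(\omega)}\,d\omega,
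\qquad g_\theta(\omega)=\theta_0+2\sum_{j=1}^q\theta_j\cos j\omega .
\end{equation}
The unknown $\bt=(\theta_0,\ldots,\theta_q)^T$ ranges over the set $\Theta$ of all vectors with $g_\theta>0$. These processes are exactly the Gaussian autoregressions of order at most $q$. The case $q=0$ gives independent errors with variance $\sigma^2=1/\theta_0$. The integers $r$, $q$ and $J$ are given, and the last two are only upper bounds.

Conditional inference after selection rests on the truncated normal pivot of \citet{lee} and the exponential family theory of \citet{fithian}. \citet{hyun18,hyun21} brought it to the generalized lasso and to binary segmentation. \citet{jewell}, \citet{duy}, \citet{chen23} and \citet{carrington} gained power by conditioning on less. The truncated normal pivot allows any mean, but it needs the error covariance.

Two approaches to unknown variance are in use. The first assumes that the selected model is correct and conditions on further sufficient statistics \citep{fithian,tian,hyun21}. Related arguments serve in clustering, where the observations are independent \citep{yun,chengao}. The second approach substitutes an estimate and has only an asymptotic justification \citep{tibs18,jewell,carrington}. We know of no finite-sample conditional guarantee for detected change points when the serial correlation is unknown.

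The closest work is \citet{mc21}, who study the PRUTF algorithm of \citet{mc20}. Their Theorem~2 states a truncated $t$ pivot for unknown variance. Their Theorems~5--7 give global and local versions and, under a side condition, a bound on interval length. The errors there are independent, and autocorrelation is raised as a problem for future work. The derivation also takes $\mbf P\f=\f$, where $\mbf P$ projects onto signals that are polynomial between the \emph{detected} points, so a missed or misplaced change falls outside it. We do not rely on those theorems: the proof of their Theorem~2 replaces the constraint vector $\mbf A\y$ by $\mbf A\mbf P\y$, and these differ in the rows indexed by undetected locations.

\subsection{Summary}

The contributions are as follows.
\begin{itemize}
\item We extract from the data a set of signs that, given the whole run of PRUTF, follow an ordinary logistic regression with parameter $\bt$ (Theorem~\ref{thm:logit}). Detection leaves no trace in their distribution.

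\item We obtain $p$-values and confidence sets that are conditionally valid for every $\bt\in\Theta$, every $\f\in\mca F_J$ and every detection event, however improbable (Theorem~\ref{thm:valid}).

\item We show that plug-in intervals have no such guarantee. We also show that, for general polyhedra, every valid confidence set can be unbounded with probability bounded away from zero (Theorem~\ref{thm:critique}).

\item We prove that after PRUTF the price of not knowing $\bt$ is small. For fixed $q$ the relative error in the spectrum is of order $\sqrt{\log n/n}+J/n$, for up to $cn/\log n$ steps and for events of probability as small as $e^{-cn}$ (Theorem~\ref{thm:rate}). Theorem~\ref{thm:oracle} turns this into a comparison with the known-covariance interval, near uniformity of the $p$-value, and a length bound with no restriction on the truncation gap.
\end{itemize}

Section~\ref{sec:prelim} fixes notation and recalls the algorithm. Section~\ref{sec:logit} builds the logistic regression, and Section~\ref{sec:inference} the inference procedure. Sections~\ref{sec:critique} and~\ref{sec:optimal} contain the negative results and the efficiency results. Section~\ref{sec:discussion} discusses limitations, and the proofs are in the appendix.

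\section{Notations and Preliminaries}\label{sec:prelim}

\subsection{Notations}

Let $\D$ be the difference matrix of order $r+1$. It has $m=n-r-1$ rows. Row $\D_i$ is supported on $\{i,\ldots,i+r+1\}$ and annihilates polynomials of degree at most $r$. We write $\D_{\mca A}$ and $\D_{-\mca A}$ for the rows inside and outside a set $\mca A$, and we label change points by rows of $\D$. Norms are Euclidean, and $\Phi$ is the standard normal distribution function.

Let $\Q_\theta$ be the inverse covariance matrix of $\ep$. By \eqref{noise}, its eigenvalues lie between $\min g_\theta$ and $\max g_\theta$. Call $\be\in\R^n$ \emph{interior} if it is supported on $\{q+1,\ldots,n-q\}$. For $\bp\in\R^{q+1}$ put $(\bp*\be)_i=\sum_{|l|\le q}\phi_{|l|}\eta_{i-l}$. The sequence $(\theta_{|l|})$ is the convolution inverse of the autocovariance sequence, so
\begin{equation}\label{conv}
\Q_\theta\be=\bt*\be\qquad\text{for every interior }\be .
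\end{equation}

Put $\ell=2q+r+2$ and $N=\lfloor n/(2\ell)\rfloor$, and assume $N\ge1$. Cut the first $2N\ell$ indices into consecutive blocks $j=1,\ldots,2N$ of length $\ell$, and write $\y_{[j]}$ for the restriction of $\y$ to block $j$. The central row of block $j$ is $i_j=(j-1)\ell+q+1$. Let
\[
\e_j=\D_{i_j}^T/\|\D_{i_j}\|,\qquad \mbf z=\y-\sum_{j\text{ odd}}(\e_j^T\y)\,\e_j .
\]
Each $\e_j$ is interior, and $\bp*\e_j$ is supported on block $j$. A block is \emph{clean} if $\f$ is a polynomial of degree at most $r$ on it. At most $J$ blocks are not clean.

\subsection{Solution Path of Trend Filtering}

The state of PRUTF consists of row sets $\mca B\subseteq\mca A$ and signs $\mbf s$ attached to their elements. We recall only what our proofs use; see \citet{mc20} for the rest.

\begin{algorithm}[PRUTF]\label{alg}
Start from $\mca A=\mca B=\emptyset$ and $\lambda=\infty$, and repeat the following step.
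\begin{enumerate}
\item Compute
\begin{equation}\label{ac}
\mbf a=(\D_{-\mca A}\D_{-\mca A}^T)^{-1}\D_{-\mca A}\y,\qquad
\mbf c=\mathrm{diag}(\mbf s_{\mca B})\D_{\mca B}(\y-\D_{-\mca A}^T\mbf a),
\end{equation}
and two vectors $\mbf b$ and $\mbf d$ that depend only on the state.
\item Give each joining candidate $(i,s)$, with $i\notin\mca A$ and $s=\pm1$, the score $a_i/(s+b_i)$ if this lies in $[0,\lambda]$. Give each leaving candidate $i\in\mca B$ the score $c_i/d_i$ if $c_i\le0$ and $d_i<0$. All other scores are zero.
\item The highest score wins and becomes the new $\lambda$, with ties broken in a fixed order. A run of $r+1$ consecutive rows containing the winner enters or leaves $\mca A$. The new state depends only on the old state and the winner.
\end{enumerate}
\end{algorithm}

\subsection{Stopping Criterion and Detection Events}

The algorithm stops after $k$ steps, or when $\lambda=0$, or when $\max_{i\notin\mca A}|a_i|$ is at most a threshold. This last check is made after each step and, if desired, before the first. The threshold may be any function of $\mca A$ and $\mbf z$. This covers the deterministic thresholds of \citet{mc21}. It also covers thresholds calibrated by a variance or long-run variance estimate computed from the even blocks or from block sums.

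The \emph{record} of a run lists the successive winners and, for each check that did not stop the run, the smallest $i$ with $|a_i|$ above the threshold. A \emph{detection event} is any event $S$ of positive probability that is determined by the record. Examples are $\{\widehat{\boldsymbol\tau}=\boldsymbol\tau,\widehat{\mbf s}=\mbf s\}$ for the detected points and their signs, the global event $\{\tau\in\widehat{\boldsymbol\tau}\}$, and the local event that also fixes the two neighbours of $\tau$.

\section{Construction of a Logistic Regression Inside the Detection Event}\label{sec:logit}

Let $h$ be the $\lceil N/2\rceil$-th smallest of the numbers $|\e_j^T\y|$, $j$ even. It is a function of $\mbf z$ and is almost surely positive. For odd $j$, let $\xi_j=-1$ if $\e_j^T\y$ modulo $4h$ lies in $[0,2h)$, and let $\xi_j=1$ otherwise. Define
\[
\y^\circ=\y-h\sum_{j\text{ odd}}\xi_j\e_j .
\]
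The data sets with a given $\y^\circ$ are exactly the $2^N$ vectors $\y^\circ+h\sum_j\xi_j\e_j$, $\boldsymbol\xi\in\{-1,1\}^N$. They all have the same $\mbf z$ and $h$.

An odd block $j$ is \emph{touched} if row $i_j$ appears in the record or belongs to $\mca A$ at some stage. It is \emph{free} if it is untouched and reversing $\xi_j$ alone leaves the record unchanged. Let $\mca G$ be the set of free blocks. For an untouched block the reversal changes only the entry $a_{i_j}$ in \eqref{ac}, so finding $\mca G$ takes $O(k)$ comparisons per block.

Let $\M$ be the $\ell\times(q+1)$ matrix with $\M\bp=(\bp*\e_j)_{[j]}$. It does not depend on $j$, and its columns annihilate polynomials of degree at most $r$. Let $\boldsymbol\Pi$ be the orthogonal projection onto its range, and put
\[
\x_j=-h\,\boldsymbol\Pi\,\y^\circ_{[j]} .
\]

\begin{theorem}\label{thm:logit}
Let $\y$ follow \eqref{model} and \eqref{noise}.
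\begin{enumerate}[label=(\alph*)]
\item For each $\y^\circ$, the record and the signs of the touched blocks partition $\{-1,1\}^N$ into at most $(4n)^{2k+2}$ subcubes. The coordinates that vary in the subcube containing $\boldsymbol\xi$ are those in $\mca G$.
\item Given $\y^\circ$ and this subcube, the signs $\xi_j$, $j\in\mca G$, are independent. For every clean $j\in\mca G$, the conditional probability that $\xi_j=\pm1$ is
\begin{equation}\label{logit}
\frac{\exp(\pm\x_j^T\M\bt)}{2\cosh(\x_j^T\M\bt)} .
\end{equation}
\end{enumerate}
\end{theorem}
See Appendix~\ref{prf:logit} for the proof.

Neither the signal nor the probability of detection appears in \eqref{logit}. Two ingredients are borrowed. Obtaining conditional independence from separated sites of a Markov process is the coding method of \citet{besag}. Cancelling a normalizing constant by comparing an observation with a perturbed copy is the idea of conditional noise-contrastive estimation \citep{ceylan}. Part (a) is what makes them usable after detection.

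\section{Post-Detection Inference}\label{sec:inference}

Fix a detection event $S$ and a nonzero interior contrast $\be$, which may depend on $S$. Fix also a probability measure $\nu$ on $[-\pi,\pi]$, whose only role is to set the units of the target. Put
\begin{equation}\label{target}
\gamma_\theta=\int g_\theta\,d\nu,\qquad v_\theta=\be^T\Q_\theta\be,\qquad
\mu=\frac{\be^T\Q_\theta\f}{\gamma_\theta},\qquad \hm_\theta=\frac{\be^T\Q_\theta\y}{\gamma_\theta},
\end{equation}
where $\mu$ is evaluated at the true $\bt$. By \eqref{conv}, the target $\mu$ is the usual one in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item If $q=0$, then $\mu=\be^T\f$ for every $\be$.
\item Take the spike contrast $\be=\D_\tau^T$ and $\nu$ uniform. Then $\mu=\D_\tau\f$ whenever $\D_i\f=0$ for $0<|i-\tau|\le q$.
\item For $r=0$, take the window contrast $\be=\sum_{|l|<w}(1-|l|/w)\D_{\tau+l}^T$, which compares the means of $w$ points on either side of $\tau$. Let $\nu$ be the Fej\'er measure, with Fourier coefficients $(1-|l|/w)_+$. Then $\mu$ is the jump at $\tau$ whenever no other change lies within $w+q$ of it.
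\item Let $\be$ annihilate polynomials of degree at most $r$ and be supported on a window. Then $\mu=0$ under the hypothesis of no change in the window enlarged by $q$ points on each side.
\end{enumerate}
Extend $g_\phi$ and $\gamma_\phi$ linearly to $\bp\in\R^{q+1}$. Let $\mbf P_V$ be the orthogonal projection onto $V=\{\bp*\be:\gamma_\phi=0\}$, a space of dimension at most $q$. In cases (i)--(iv), $\mu$ does not depend on $\bt$, which means that $\mbf P_V\f=\mbf 0$. The contrast $\be^T\f$ itself is covered in all cases by Theorem~\ref{thm:valid}(c).

\subsection{Known Error Covariance}

Partition $S$ into finitely many Borel cells. One may use $S$ as the only cell, or use polyhedra as in \citet{mc21}. Let
\[
T=\{t\in\R:\ \y+t\be\text{ lies in the same cell as }\y\}.
\]
For a hypothesized value $u$ of $\mu$, let $Z\sim{\rm N}\big((u-\hm_\theta)\gamma_\theta/v_\theta,\ 1/v_\theta\big)$ with the data held fixed, and define
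\begin{equation}\label{pivot}
F_\theta(u)=\Pr(Z\le0\mid Z\in T),\qquad p_\theta(u)=2\min\{F_\theta(u),1-F_\theta(u)\}.
\end{equation}
At the true $\bt$, the variable $X=\be^T\Q_\theta\y/v_\theta$ is ${\rm N}(\mu\gamma_\theta/v_\theta,1/v_\theta)$ and independent of $\y-X\be$. Given that vector and the cell, $F_\theta(\mu)$ is the distribution function of $X$ evaluated at $X$. Hence
\begin{equation}\label{unif}
p_\theta(\mu)\mid S\ \sim\ {\rm U}(0,1).
\end{equation}
This is the argument of \citet{lee}. We call $\mca I^*_\alpha=\{u:p_\theta(u)>\alpha\}$, computed at the true $\bt$, the \emph{oracle interval}.

\subsection{Unknown Error Covariance}

Choose $\beta\in(0,1)$ and put $\rho=\sqrt N+\sqrt{2N\log(1/\beta)}+2J$. With the convention $\mbf 0/0=\mbf 0$, define
\begin{equation}\label{region}
\mca C=\bigg\{\bt'\in\Theta:\ \Big\|\sum_{j\in\mca G}\frac{\x_j}{\|\x_j\|}\big(\xi_j-\tanh(\x_j^T\M\bt')\big)\Big\|\le\rho\bigg\}.
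\end{equation}
Following \citet{berger}, we maximize over this region, with $\sup\emptyset=0$:
\[
\bar p(u)=\min\Big\{1,\ \beta+\sup_{\bt'\in\mca C}p_{\theta'}(u)\Big\},\qquad
\mca I_\alpha=\{u:\bar p(u)>\alpha\}.
\]
The set $T$ does not depend on $\bt'$, so it is computed once.

\begin{theorem}\label{thm:valid}
For every $\f\in\mca F_J$, every $\bt\in\Theta$ and every detection event $S$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\Pr(\bt\in\mca C\mid S)\ge1-\beta$.
\item For all $\alpha\in(0,1)$, $\Pr(\bar p(\mu)\le\alpha\mid S)\le\alpha$. Equivalently, $\Pr(\mu\in\mca I_\alpha\mid S)\ge1-\alpha$.
\item Let $\be$ be any nonzero vector. If each $p_{\theta'}$ is computed with $\Q_{\theta'}^{-1}\be$ in place of $\be$, including in $T$, and with $1$ in place of $\gamma_{\theta'}$, then (b) holds for $\mu=\be^T\f$.
\end{enumerate}
\end{theorem}
Appendix~\ref{prf:valid} contains the proof. The theorem places no condition on the sizes or spacing of the changes, the number of steps, or the distance of the autoregression from a unit root.

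\section{A Critique of Plug-In and Purely Polyhedral Methods}\label{sec:critique}

One might hope to avoid Section~\ref{sec:logit}, either by substituting an estimate in \eqref{pivot} or by an argument that uses only the polyhedral form and the probability of $S$. Both fail already for independent errors.

\begin{theorem}\label{thm:critique}
Let $q=0$, $J\ge1$, $\be=\D_\tau^T$ and $\alpha\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item Run PRUTF for exactly one step, and let the only cell be the event $S$ that the winner is $(\tau,+1)$. Let $\widehat\sigma$ be any estimator with $0<\widehat\sigma\le C\|\D\y\|$ for a constant $C$, such as the pooled estimator or the median absolute deviation of $\D\y$. Then, for $\sigma=1$,
\[
\inf_{\f\in\mca F_1}\Pr\big(p_{1/\widehat\sigma^2}(\D_\tau\f)>\alpha\mid S\big)=0 .
\]
\item For each $\zeta\in(0,1]$ there is a bounded polyhedron $S\subset\R^n$ with ${\rm N}(\mbf 0,\mbf I)$-probability at least $e^{-n\zeta^2/2}/8$ and the following property. Suppose a confidence set for $\be^T\f$ has coverage at least $1-\alpha$ given $\y\in S$, for all $\f\in\mca F_J$ and $\sigma>0$. Then, at $\f=\mbf 0$ and $\sigma=1$, it has infinite Lebesgue measure with conditional probability at least $(1-\alpha)\zeta/4$.
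\end{enumerate}
\end{theorem}
The proof, in Appendix~\ref{prf:critique}, uses for (b) a limiting argument of the kind introduced by \citet{gleser}. The results of \citet{kl} and \citet{mc21} concern the infinite \emph{expected} length of particular intervals. Part (b) concerns the realized length of every valid set, although the oracle interval is almost surely bounded.

\section{Near-Optimal Post-Detection Inference}\label{sec:optimal}

In this section $\beta=1/n$, and the true parameter satisfies $\max g_\theta\le\kappa\min g_\theta$. The procedure does not use $\kappa$.

\subsection{Accuracy of the Noise Parameters}

\begin{theorem}\label{thm:rate}
There is a constant $C_0\ge1$, depending only on $r$ and $\kappa$, with the following property. Let $\f\in\mca F_J$, let $S$ be a detection event, and suppose that
\begin{equation}\label{cond}
\delta:=C_0(q+1)^{r+3}\bigg(\sqrt{\frac{\log n}{n}}+\frac Jn\bigg)\le\frac18,\qquad
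(k+q+1)\log n+\log\frac1{\Pr(S)}\le\frac{n}{C_0(q+1)} .
\end{equation}
Then the event
\[
\mca E=\Big\{\bt\in\mca C\ \text{ and }\ \sup_{\bt'\in\mca C}\ \sup_\omega\big|g_{\theta'}(\omega)/g_\theta(\omega)-1\big|\le\delta\Big\}
\]
satisfies $\Pr(\mca E\mid S)\ge1-2/n$.
\end{theorem}
This is proved in Appendix~\ref{prf:rate}. The rate $\delta$ involves neither $k$, nor $\Pr(S)$, nor the sizes of the changes.

\begin{remark}\rm
For fixed $q$ the rate is optimal up to logarithmic factors, even without selection. A mean with $s$ nonzero entries lies in $\mca F_{2s}$. For such means and independent Gaussian errors, the minimax relative error for $\sigma^2$ has order $\max\{n^{-1/2},\,s/[n(1+\log_+(s^2/n))]\}$ \citep{comminges}.
\end{remark}

\subsection{Comparison With Known Covariance}

Polyhedral cells make $T$ an interval. The global method of \citet{mc21}, like that of \citet{liu} for the lasso, works with the complement of an interval. Both shapes are covered by part (a) below.

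\begin{theorem}\label{thm:oracle}
Assume \eqref{cond} and $6\delta<\alpha<1$. Put $H=\kappa\|\be\|\,\|\mbf P_V\y\|$ and $\Lambda=q+\log(n/\Pr(S))$.
\begin{enumerate}[label=(\alph*)]
\item On $\mca E$ we have $\mca I^*_\alpha\subseteq\mca I_\alpha$. If moreover $T$ is an interval or the complement of one, then for each $u\in\mca I_\alpha$ there is $u^*\in\mca I^*_{\alpha-6\delta}$ with
\[
|u-u^*|\le3\delta\big(|u^*-\hm_\theta|+H\big).
\]
\item Suppose that $\mbf P_V\f=\mbf 0$. If the cells are convex, then
\[
\alpha-C\delta\sqrt\Lambda\ \le\ \Pr(\bar p(\mu)\le\alpha\mid S)\ \le\ \alpha,
\]
where $C$ depends only on $\kappa$. If $S$ is the only cell, whatever its shape, the same holds with $\Lambda$ in place of $\sqrt\Lambda$.
\item On $\mca E$, if the complement of $T$ lies in an interval of length $\Gamma$, then
\[
\mathrm{diam}\,\mca I_\alpha\le(1+3\delta)\,\frac{2z\sqrt{v_\theta}+\Gamma v_\theta}{\gamma_\theta}+6\delta H,
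\qquad z=\Phi^{-1}\Big(1-\frac{\alpha-\beta}2\Big).
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{prf:oracle}. For $q=0$ we have $H=0$, and the bound in (c) is $(1+3\delta)(2\sigma\|\be\|z+\Gamma\|\be\|^2)$, where $\Gamma\|\be\|^2$ is the gap on the scale of $\be^T\y$. Apart from the factor $1+3\delta$, this is the known-variance bound of \citet{kl} at level $\alpha-\beta$. It holds on $\mca E$ for every size of the gap, whereas Theorem~6(b) of \citet{mc21} restricts the ratio of the gap to $\widehat\sigma$.

\begin{remark}\rm
Because $q$ may grow, Gaussian ARMA errors with a positive spectral density are covered approximately. The reciprocal of such a density is analytic. Truncating its Fourier series at lag $q$ therefore gives a model \eqref{noise} whose spectrum has relative error $O(\varrho^q)$ for some $\varrho<1$. The Kullback--Leibler divergence between the two laws of $\ep$ is $O(n\varrho^{2q})$, so probabilities given $S$ differ by $O(\sqrt n\,\varrho^q/\Pr(S))$. Take $q=\lceil\log^2n\rceil$, and let $1/\Pr(S)$ be polynomial in $n$. For the targets (ii)--(iv), Theorems~\ref{thm:valid}(b) and~\ref{thm:oracle}(b) then hold up to an error smaller than every power of $1/n$.
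\end{remark}

\section{Discussion}\label{sec:discussion}

Conditional inference after PRUTF does not require independent errors, known noise parameters or a correct segmentation. The only property of the algorithm behind our positive results is Theorem~\ref{thm:logit}(a), so they carry over to any detector with that property.

Several limitations remain. The errors are Gaussian, and upper bounds $q$ and $J$ must be supplied. A data-driven stopping threshold must be a function of $\mbf z$. The $p$-values are conservative, by the amount bounded in Theorem~\ref{thm:oracle}(b), and outside $\mca E$ the confidence set may be unbounded. For the variant in Theorem~\ref{thm:valid}(c) with $q\ge1$, we prove validity but no oracle comparison. We have not optimized constants or studied the method numerically.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:logit}}\label{prf:logit}

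(a) Fix $\y^\circ$ and a possible record $\mca R$. The record determines the successive states, and hence the touched blocks. Fix the signs of those blocks. Evaluate all scores along the states prescribed by $\mca R$, taking each $\lambda$ to be the score of the preceding recorded winner.

Let $j$ be untouched and $i=i_j$. Then $i\notin\mca A$ in every one of these states, so $\D_i^T$ is a column of $\D_{-\mca A}^T$. By \eqref{ac}, adding $t\D_i^T$ to $\y$ adds $t$ to $a_i$. It changes no other entry of $\mbf a$, and it changes neither $\y-\D_{-\mca A}^T\mbf a$ nor $\mbf c$. The thresholds are fixed, because $\mbf z$ is a function of $\y^\circ$. By induction on the step, the scores of the recorded winners do not depend on the untouched signs.

The run produces $\mca R$ exactly when two kinds of condition hold. Each recorded winner must beat each competitor, and each $|a_i|$ must lie on the side of the threshold that $\mca R$ prescribes, if it prescribes one. Every such condition involves at most one untouched sign. The sign vectors that satisfy them all thus form a product set, which is empty or a subcube. A coordinate varies in this subcube exactly when its block is free.

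Each step has at most $4n$ possible entries in the record and each check at most $n$, blanks included. So there are at most $(4n^2)^{k+1}$ records. A run of $r+1$ rows contains at most one central row, so each step and each check touches at most one new block. The number of subcubes is therefore at most $(4n^2)^{k+1}2^{2k+1}\le(4n)^{2k+2}$.

(b) For fixed $\mbf z$, the map $\y\mapsto\y^\circ$ is a translation on each set where $\boldsymbol\xi$ is constant. Hence the conditional probability of $\boldsymbol\xi$ given $\y^\circ$ is proportional to the density of $\y$ at $\y^\circ+h\sum_j\xi_j\e_j$. By \eqref{conv}, $\e_j^T\Q_\theta\e_{j'}=0$ for $j\ne j'$. Since also $\xi_j^2=1$, this probability is proportional to
\begin{equation}\label{product}
\prod_{j\text{ odd}}\exp\big\{-h\,\xi_j\,\e_j^T\Q_\theta(\y^\circ-\f)\big\}.
\end{equation}
For a clean block, $\e_j^T\Q_\theta\f=(\M\bt)^T\f_{[j]}=0$ and $-h\,\e_j^T\Q_\theta\y^\circ=\x_j^T\M\bt$. Conditioning a product measure on a subcube leaves the joint law of the varying coordinates unchanged. This gives independence and \eqref{logit}. \hfill$\square$

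\subsection{Proof of Theorem \ref{thm:valid}}\label{prf:valid}

(a) Condition on $\y^\circ$ and the subcube. This fixes the record, $\mca G$ and all $\x_j$. At $\bt'=\bt$, the blocks that are not clean contribute at most $2J$ to the norm in \eqref{region}. Let $W$ be the norm of the sum over the clean free blocks. By Theorem~\ref{thm:logit}(b), its terms are independent and centred, each with expected squared norm at most one. Thus $EW\le\sqrt N$. Changing one sign changes $W$ by at most $2$. The bounded differences inequality \citep{mcdiarmid} gives $\Pr(W>EW+t)\le e^{-t^2/(2N)}$. Take $t=\sqrt{2N\log(1/\beta)}$ and average over $S$.

(b) If $\alpha<\beta$, the event $\{\bar p(\mu)\le\alpha\}$ is empty. Otherwise it is contained in $\{\bt\notin\mca C\}\cup\{p_\theta(\mu)\le\alpha-\beta\}$. By (a) and \eqref{unif}, its conditional probability is at most $\beta+(\alpha-\beta)$.

(c) The derivation of \eqref{unif} used neither that $\be$ is interior nor the value of $\gamma_\theta$. After the substitution, \eqref{target} gives $\mu=\be^T\f$, and the proof of (b) applies. \hfill$\square$

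\subsection{Proof of Theorem \ref{thm:critique}}\label{prf:critique}

(a) Let $\mbf a=(\D\D^T)^{-1}\D\y$. Up to a null set, $S=\{|a_i|\le a_\tau\text{ for all }i\}$. Also $T=[-\Delta,\infty)$, where $\Delta=a_\tau-\max_{i\ne\tau}|a_i|$. Take $\f=-K\D^T(\D\D^T)^{-1}\mbf 1_\tau$, where $\mbf 1_\tau$ is the $\tau$-th coordinate vector. Then $\D\f=-K\mbf 1_\tau$, so $\f\in\mca F_1$ and $\mu=-K$. Moreover $\f^T\y=-Ka_\tau$.

Given $S$, the vector $\mbf w=K\mbf a$ has density proportional to $\exp\{-w_\tau-\|\D^T\mbf w\|^2/(2K^2)\}$ on the cone $\{|w_i|\le w_\tau\text{ for all }i\}$. As $K\to\infty$, this converges to the density proportional to $e^{-w_\tau}$, which is integrable on the cone. So $K\Delta$ converges in law to a positive variable, while $\D_\tau\y$ and $\widehat\sigma$ are $O_P(1/K)$.

In the plug-in version of \eqref{pivot}, $Z$ has variance $\widehat\sigma^2/\|\be\|^2$ and mean $-K'$, where $K'=(K+\D_\tau\y)/\|\be\|^2$. For $s,t\ge0$ we have $\Phi(-s-t)\le e^{-st}\Phi(-s)$. Hence, when $K'>\Delta$,
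\[
\Pr(Z>0\mid Z\ge-\Delta)\le\exp\big\{-\Delta(K'-\Delta)\|\be\|^2/\widehat\sigma^2\big\}.
\]
The right side tends to zero in probability given $S$, and so does the plug-in $p$-value.

(b) Let $B$ be the ball about the origin with squared radius $R^2=n/(1+\zeta)$. The law ${\rm N}(\mbf 0,\mbf I/(1+\zeta))$ gives $B$ probability at least $1/2$. Its Kullback--Leibler divergence from ${\rm N}(\mbf 0,\mbf I)$ is $\frac n2\{\log(1+\zeta)-\zeta/(1+\zeta)\}\le n\zeta^2/4$. By data processing, the standard normal probability of $B$ satisfies $\frac12\log(1/\Pr(B))\le n\zeta^2/4+\log2$. Let $S\subset B$ be a polytope with at least half the volume and half the standard normal probability of $B$. Then $\Pr(S)\ge e^{-n\zeta^2/2}/8$.

Let $P$ be ${\rm N}(\mbf 0,\mbf I)$ conditioned on $S$, and let $U_S$ and $U_B$ be the uniform laws on $S$ and $B$. Since $(1-s^2)/2\le-\log s$,
\[
\int e^{(R^2-\|\y\|^2)/2}\,dU_S\le2\int\big(R/\|\y\|\big)^{R^2}dU_B=\frac{2n}{n-R^2}\le\frac4\zeta .
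\]
The first integrand is at least one and is proportional to $dP/dU_S$. Therefore $dP/dU_S\ge\zeta/4$.

Let $\mca I$ be a valid confidence set and $u\in\R$. Choose $\f\in\mca F_1$ with $\be^T\f=u$, and let $\sigma\to\infty$. The law of $\y$ given $S$ tends to $U_S$ in total variation. So $U_S(u\in\mca I)\ge1-\alpha$, and $P(u\in\mca I)\ge(1-\alpha)\zeta/4$. By Fubini's theorem, the fraction of $[0,K]$ covered by $\mca I$ has $P$-mean at least $(1-\alpha)\zeta/4$ for every $K$. This fraction is at most one, and it tends to zero as $K\to\infty$ whenever $\mca I$ has finite measure. Dominated convergence gives the claim. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:rate}}\label{prf:rate}

Rescale the data, and the threshold with them, so that $1\le g_\theta\le\kappa$. Constants $c,C,c_1,C_1$ depend only on $r$ and $\kappa$. We have $N\ge n/\{4(r+2)(q+1)\}$. For large $C_0$, condition \eqref{cond} thus gives $J\le N/32$ and makes $(k+q+1)\log n$ as small a multiple of $N$ as we wish. The probabilities in Steps 1--4 are not conditional on $S$. We use two facts.

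\emph{Upper bound.} Let $\mbf P$ be an orthogonal projection of rank at most $s$. Then
\begin{equation}\label{upper}
\Pr(\|\mbf P\ep\|^2>5s)\le e^{-s},\qquad \Pr(\|\mbf P\Q_\theta\ep\|^2>5\kappa s)\le e^{-s}.
\end{equation}
Indeed, the covariances of $\ep$ and $\Q_\theta\ep$ are at most $\mbf I$ and $\kappa\mbf I$, and $\Pr(\chi^2_d>d+2\sqrt{ds}+2s)\le e^{-s}$ \citep[Lemma~1]{laurent}.

\emph{Small-ball bound.} Put $t_0=e^{-64}/(2\sqrt\kappa)$. Given the observations outside block $j$, the precision matrix of $\y_{[j]}$ is a principal submatrix of $\Q_\theta$. For a unit vector $\mbf w$, the variable $\mbf w^T\y_{[j]}$ is therefore conditionally normal with variance at least $1/\kappa$. It falls in a set of Lebesgue measure at most $4t_0$ with conditional probability at most $e^{-64}$. Consider the $N$ blocks of one parity, and such a set $A$ determined by the blocks of the other parity. Successive conditioning and a union bound over subsets give
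\begin{equation}\label{lower}
\Pr\big(\mbf w^T\y_{[j]}\in A\text{ for at least }N/32\text{ of these blocks}\big)\le2^Ne^{-2N}\le e^{-N}.
\end{equation}

\emph{Step 1: the scale $h$.} Apply \eqref{lower} and \eqref{upper} to the even blocks. Except with probability $2e^{-N}$, fewer than $N/32$ of them have $|\e_j^T\y|\le t_0$, and at most $N/32$ have $(\e_j^T\ep)^2>160$. All but $N/32$ are clean, and for those $\e_j^T\y=\e_j^T\ep$. Hence $t_0\le h\le13$.

\emph{Step 2: regular blocks.} For a clean odd block,
\[
\|\x_j\|\le h\big(\|\boldsymbol\Pi\ep_{[j]}\|+h\big),\qquad |\x_j^T\M\bt|\le h\big(|\e_j^T\Q_\theta\ep|+\kappa h\big).
\]
By \eqref{upper}, except with probability $2e^{-N}$, at most $N/32$ odd blocks have $\|\boldsymbol\Pi\ep_{[j]}\|^2>160(q+1)$, and at most $N/32$ have $(\e_j^T\Q_\theta\ep)^2>160\kappa$. Call an odd block \emph{regular} if it is clean, $\|\x_j\|\le C_1\sqrt{q+1}$ and $|\x_j^T\M\bt|\le C_1$. For a suitable $C_1$, Step 1 shows that all but $3N/32$ odd blocks are regular.

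\emph{Step 3: most regular blocks are free.} Condition on $\y^\circ$, which determines the regular blocks. By \eqref{product} the signs are independent, and the sign of a regular block takes each value with probability at most $e^{-c_1}$. A subcube that fixes at least $N/8$ regular signs thus has probability at most $e^{-c_1N/8}$. By Theorem~\ref{thm:logit}(a), the probability that at least $N/8$ regular blocks are not free is at most
\[
(4n)^{2k+2}e^{-c_1N/8}\le e^{-c_1N/16}.
\]

\emph{Step 4: the covariates point in all directions.} This step follows the small-ball method of \citet{mendelson}. Let $\mbf w$ be a unit vector in the range of $\M$. Put $b=h\,\mbf w^T(\e_j)_{[j]}$, which does not depend on $j$. Then $\mbf w^T\x_j=-h(\mbf w^T\y_{[j]}-\xi_jb)$. So $|\mbf w^T\x_j|\le ht_0$ forces $\mbf w^T\y_{[j]}$ to lie within $t_0$ of $b$ or $-b$. By \eqref{lower}, this happens for fewer than $N/32$ odd blocks, except with probability $e^{-N}$.

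Apply this to a net of the unit sphere of the range of $\M$ with mesh $t_0^2/(2C_1\sqrt{q+1})$. There is such a net with at most $(C\sqrt{q+1})^{q+1}\le e^{N/2}$ points. Combine the result with Steps 1--3. Outside an event of probability $e^{-cN}$, for every unit $\mbf w$ in the range of $\M$,
\begin{equation}\label{design}
\text{at least $3N/4$ blocks are free and regular and satisfy }|\mbf w^T\x_j|\ge t_0^2/2 .
\end{equation}
By \eqref{cond}, $e^{-cN}/\Pr(S)\le1/n$. Together with Theorem~\ref{thm:valid}(a), this shows that \eqref{design} and $\bt\in\mca C$ both hold with probability at least $1-2/n$ given $S$. Assume that they do.

\emph{Step 5: the size of $\mca C$.} Let $\bt'\in\mca C$ and $\bp=\bt'-\bt$. Write $\M\bp=\Delta\mbf w$, where $\Delta\ge0$ and $\mbf w$ is a unit vector in the range of $\M$. Subtract the two sums in \eqref{region} and take the inner product with $\mbf w$:
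\[
2\rho\ge\sum_{j\in\mca G}\frac{\mbf w^T\x_j}{\|\x_j\|}\Big\{\tanh\big(\x_j^T\M\bt+\Delta\,\mbf w^T\x_j\big)-\tanh\big(\x_j^T\M\bt\big)\Big\}.
\]
Every term is nonnegative because $\tanh$ is increasing. Its derivative is bounded below on $[-C_1-1,C_1+1]$, so each block in \eqref{design} contributes at least $c\min(\Delta,1)/\sqrt{q+1}$. Hence
\[
\min(\Delta,1)\le C\sqrt{q+1}\,\frac\rho N\le C(q+1)^{3/2}\bigg(\sqrt{\frac{\log n}n}+\frac Jn\bigg).
\]
The right side is less than one by \eqref{cond}, so it bounds $\Delta$.

Up to sign, the sequence $(\phi_{|l|})_{|l|\le q}$ is the $(r+1)$-fold cumulative sum of the first $2q+1$ entries of $\|\D_1\|\M\bp$. Cumulative summation on $\R^{2q+1}$ has operator norm at most $2q+1$. By the Cauchy--Schwarz inequality,
\[
\sup_\omega|g_\phi(\omega)|\le(2q+1)^{r+3/2}\|\D_1\|\,\Delta\le\delta
\]
for large $C_0$. Since $g_\theta\ge1$, the event $\mca E$ holds. \hfill$\square$

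\subsection{Proof of Theorem \ref{thm:oracle}}\label{prf:oracle}

\begin{lemma}\label{lem}
Let $T$ be a Borel set with standard normal probability $\pi_T>0$, and let $|v-1|\le\delta\le1/8$. Let $d_{TV}$ be the total variation distance between ${\rm N}(0,1)$ and ${\rm N}(a,1/v)$, both truncated to $T$.
\begin{enumerate}[label=(\roman*)]
\item If $a=0$ and $T$ is an interval or the complement of one, then $d_{TV}\le5\delta/2$.
\item If $T$ is an interval, then $d_{TV}\le|a|+5\delta/2$.
\item For any $T$ and any $L\ge\log(e/\pi_T)$, we have $d_{TV}\le10(\delta L+|a|\sqrt L)$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} (i) Let $Z$ be ${\rm N}(0,1/s)$ truncated to $T$. The density of $|Z|$ is proportional to $w(t)e^{-st^2/2}$, where $w(t)=1_T(t)+1_T(-t)$. For either shape of $T$, the set of $t\ge0$ with $w(t)>0$ is an interval. Let $t_1$ be its left end, and put $W=s(Z^2-t_1^2)/2\ge0$.

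If $w$ were constant on that interval, the density of $W$ would be a standard exponential density times a nonincreasing function, and its mean would be at most one. As $1\le w\le2$ there, $EW\le2$. The derivative of $\Pr(Z\in A)$ with respect to $\log s$ is $-\mathrm{Cov}(1_A(Z),W)$, which is at most $EW$ in absolute value. So $d_{TV}\le2|\log v|\le5\delta/2$.

(ii) At unit variance, the derivative of $\Pr(Z\in A)$ with respect to the mean is $\mathrm{Cov}(1_A(Z),Z)$. This is at most one in absolute value, since truncating a normal law to an interval does not increase its variance. Move the mean to $a$, and then apply (i) about $a$.

(iii) Let $E$ denote expectation under the first truncated law. The second has density $G/EG$ with respect to the first, where $G=\exp\{vaZ-(v-1)Z^2/2\}$. Thus
\[
2d_{TV}=E|G/EG-1|\le|1-EG|+E|G-1|\le2E|G-1| .
\]
With $b=\delta+|a|/\sqrt L$ we have $|\log G|\le b(Z^2+L)$. We may assume $bL\le1/5$, since otherwise the claim is trivial. Then $b\le1/4$. Because $Ee^{Z^2/4}\le\sqrt2/\pi_T\le e^L$, Jensen's inequality gives $Ee^{bZ^2}\le e^{4bL}$. Hence $d_{TV}\le e^{5bL}-1\le10bL$. \hfill$\square$

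\medskip
We now prove the theorem, again with $1\le g_\theta\le\kappa$. Work on $\mca E$, and let primes denote quantities computed at some $\bt'\in\mca C$. Both $\gamma_\theta$ and $v_\theta$ are integrals of $g_\theta$ against positive measures, the latter by \eqref{conv} and Parseval's identity. So $g'/g$, $\gamma'/\gamma$ and $v'/v$ lie in $[1-\delta,1+\delta]$, and the ratio of any two of them is within $3\delta$ of one.

The vector $\bp=\bt'/\gamma'-\bt/\gamma$ satisfies $\gamma_\phi=0$ and $|g_\phi|\le3\delta g/\gamma\le3\kappa\delta$. Hence $\bp*\be$ lies in $V$ and has norm at most $3\kappa\delta\|\be\|$. It follows that
\begin{equation}\label{centre}
|\hm'-\hm|=|(\bp*\be)^T\y|\le3\delta H .
\end{equation}

(a) Since $\bt\in\mca C$, we have $\bar p\ge p_\theta$, which gives the inclusion. If $u\in\mca I_\alpha$, some $\bt'\in\mca C$ has $p_{\theta'}(u)>\alpha-\beta$. Define $u^*$ by
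\[
(u^*-\hm)\gamma/v=(u-\hm')\gamma'/v' .
\]
The normal laws that define $p_\theta(u^*)$ and $p_{\theta'}(u)$ then have the same mean. By Lemma~\ref{lem}(i), the two $p$-values differ by at most $5\delta$. As $\beta\le\delta$, we get $u^*\in\mca I^*_{\alpha-6\delta}$. Finally, $u-\hm'$ equals $u^*-\hm$ times a factor within $3\delta$ of one. With \eqref{centre}, this gives the bound on $|u-u^*|$.

(b) The upper bound is Theorem~\ref{thm:valid}(b). For the lower bound, note that $\mbf P_V\y=\mbf P_V\ep$ and that $(\hm-\mu)\gamma/\sqrt v$ is standard normal. By the chi-squared bound used for \eqref{upper}, each of
\[
\|\mbf P_V\y\|\le\sqrt{5\Lambda},\qquad |\hm-\mu|\gamma/\sqrt v\le\sqrt{5\Lambda}
\]
fails with probability at most $e^{-\Lambda}/\Pr(S)\le1/n$ given $S$. Suppose both hold. We have $v\ge\|\be\|^2$ and $\gamma\le\kappa$. By \eqref{centre}, the standardized difference of the means that define $p_{\theta'}(\mu)$ and $p_\theta(\mu)$ satisfies
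\[
\sqrt v\,\Big|(\mu-\hm')\frac{\gamma'}{v'}-(\mu-\hm)\frac\gamma v\Big|
\le3\delta\,\frac{|\mu-\hm|\gamma}{\sqrt v}+6\delta H\frac{\gamma}{\sqrt v}\le C\delta\sqrt\Lambda .
\]
If the cells are convex, then $T$ is an interval, and Lemma~\ref{lem}(ii) gives $\bar p(\mu)\le p_\theta(\mu)+C\delta\sqrt\Lambda$.

If $S$ is the only cell, the probability $\pi_T$ of $T$ under the normal law defining $p_\theta(\mu)$ equals $\Pr(S\mid\y-X\be)$. Therefore $\Pr(\pi_T\le\Pr(S)/n\mid S)\le1/n$. Outside that event, Lemma~\ref{lem}(iii) with $L=2\Lambda$ gives $\bar p(\mu)\le p_\theta(\mu)+C\delta\Lambda$.

The exceptional events, including the complement of $\mca E$, have total conditional probability at most $5/n\le5\delta$. Now apply \eqref{unif}.

(c) Let $u\in\mca I_\alpha$, choose $\bt'$ as in (a), and put $s=\Gamma\sqrt{v'}/2$. A normal law with variance $1/v'$ gives $T$ probability at least $2\Phi(-s)$, whatever its mean. In \eqref{pivot}, the side of zero that does not contain the mean has truncated probability greater than $(\alpha-\beta)/2$. Hence
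\[
\Phi\big(-|u-\hm'|\gamma'/\sqrt{v'}\big)\ge(\alpha-\beta)\Phi(-s)=2\Phi(-z)\Phi(-s)\ge\Phi(-z-s),
\]
where the last step uses the log-concavity of $\Phi$. Thus
\[
|u-\hm'|\le\frac{z\sqrt{v'}+\Gamma v'/2}{\gamma'}\le(1+3\delta)\frac{z\sqrt v+\Gamma v/2}{\gamma}.
\]
Combining this with \eqref{centre} completes the proof. \hfill$\square$

\renewcommand\refname{Bibliography}
\end{document}
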